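\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ebb}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{On the Capacity of the Dirty Paper Channel with Exponentially Spaced Fading Dirt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the dirty paper channel with slow fading dirt, the interference known to the transmitter is multiplied by one of $M$ values $0=a_1<\dots<a_M$, and only the receiver is told which.
Rini and Shamai bounded the loss of time-sharing in the ``strong fading'' regime by $3+(\log_2M)/M$ bits.
We reduce this gap to $7/M$ bits for every power $P\ge1$, when $a_2$ and the ratios of consecutive nonzero values are at least $\sqrt{1+P}$.
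The order $1/M$ is optimal: if the nonzero values are geometric with ratio $\sqrt{1+P}/\delta$ and $a_2^2/P\to\infty$, then time-sharing loses $(\arsinh\delta)/M-O_\delta(M^{-2}\log M)$ nats as $P\to\infty$.
We also go beyond strong fading.
For geometric values with ratio $r\ge\max\{\sqrt2,P^{1/(2L)}\}$, with $a_2^2\ge1+P$ and $M$ large in terms of $L$, the capacity is $\frac1{2M}\sum_{k\ge0}\log^+(P/r^{2k})$ to within $O_L(1/M)$.
\end{abstract}

\section{Introduction}

Costa's solution \cite{costa} of the Gaussian Gel'fand-Pinsker problem \cite{gp} shows that interference known in advance to the transmitter costs nothing.
The transmitter must, however, know the gain with which the interference reaches the receiver.
When this gain is only known to belong to a set of $M$ values, the simplest strategy is time-sharing: pre-code against each value in turn, at rate $\frac1{2M}\log(1+P)$.

Rini and Shamai \cite{rs14,rs17} identified a ``strong fading'' regime, with exponentially spaced gains, in which time-sharing attains the pre-log of capacity.
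Their gaps exceed two bits for every $M$, whereas the rate being approximated decays as $1/M$.
The gaps are therefore larger than that rate unless $P$ is exponential in $M$.

We prove an outer bound for exponentially spaced gains in which the sum of the rates of all $M$ receivers is bounded independently of $M$.
Together with two inner bounds, it gives three results.
Throughout, the smallest gain is zero, as in the strong fading theorems of \cite{rs14,rs17}.
\begin{itemize}
\item In the strong fading regime, time-sharing is within $7/M$ bits of capacity (Th.~\ref{th:strong}).
\item For geometric gains with ratio of order $\sqrt P$ and smallest nonzero gain much larger than $\sqrt P$, we find the exact coefficient of $1/M$ in the high-SNR loss of time-sharing, as $M\to\infty$ (Th.~\ref{th:sharp}). It is positive, so the order of the gap above cannot be improved.
\item For geometric gains whose ratio is at least a fixed power of $P$ and at least $\sqrt2$, with smallest nonzero gain at least $\sqrt{1+P}$ and $M$ large enough, we find the capacity to within $O(1/M)$ (Th.~\ref{th:geometric}). When that power is below $1/2$, the pre-log exceeds $1/M$.
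\end{itemize}

Sec.~\ref{sec:model} defines the channel and Sec.~\ref{sec:related} reviews earlier work.
Sec.~\ref{sec:outer} contains the outer bound and its application to strong fading.
Sec.~\ref{sec:geometric} treats geometric fading, and Sec.~\ref{sec:conclusion} lists what remains open.
The inner bounds are proved in the appendix.

\section{Channel Model}
\label{sec:model}

We use the compound form of the Dirty Paper Channel with Slow Fading and Receiver Channel State Information (DPC-SF-RCSI) of \cite{rs14}.
Receiver $j$ observes
\begin{equation}
Y_j^N=X^N+a_jS^N+Z^N,\qquad 0=a_1<a_2<\dots<a_M,
\end{equation}
where $S^N$ and $Z^N$ are independent iid $\mathcal N(0,1)$ sequences.
The input is a function of $S^N$ and of an independent uniform message $W$, and satisfies $\Ebb\|X^N\|^2\le NP$.
The capacity $C$ is the supremum of the rates at which every receiver can decode $W$ with vanishing error probability.
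It depends only on the marginal channels, so we use the same noise at all receivers.

Logarithms are natural and rates are in nats unless bits are specified.
We write $y^+=\max\{y,0\}$, $\log^+y=(\log y)^+$ and $\arsinh\delta=\log(\delta+\sqrt{1+\delta^2})$.

\begin{definition}{\bf Fading regimes.}
\label{def:regimes}
For $r>1$, the fading is \emph{$r$-spaced} if $a_{j+1}\ge ra_j$ for $2\le j<M$, and \emph{geometric with ratio $r$} if equality holds for all such $j$.
The channel is in the \emph{strong fading} regime if
\begin{equation}
P\ge1,\qquad a_2^2\ge1+P,\qquad a_{j+1}^2\ge(1+P)a_j^2\quad(2\le j<M).
\label{eq:strong}
\end{equation}
\end{definition}

\section{Related Results}
\label{sec:related}

\noindent\underline{\bf Strong fading:}
time-sharing among $M$ Costa codes gives, for any fading values,
\begin{equation}
C\ge\frac1{2M}\log(1+P).
\label{eq:ts}
\end{equation}
The main theorem of \cite{rs14} states that under strong fading this rate is within $3+(\log_2M)/M$ bits of capacity.
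The condition printed there puts no lower bound on $a_2$.
One is needed, since for $M=2$ and $a_2\to0$ the capacity tends to $\frac12\log(1+P)$.
We therefore follow the journal version \cite[Th.~IV.3]{rs17}, which assumes \eqref{eq:strong} with $a_2^2>1+P$ and gives a gap of $2+\frac12\log_2M$ bits.
For $P<1$ the capacity is itself below half a bit.
For two fading values, \cite[Th.~IV.1]{rs17} gives a gap of four bits in all regimes.

\smallskip
\noindent\underline{\bf Carbon copying onto dirty paper:}
Khisti, Erez, Lapidoth and Wornell \cite{kelw} bound the common rate through the joint entropy of several outputs given the message.
This technique underlies the outer bounds of \cite{rs14,rs17,ps,ks}, and we use it in \eqref{eq:Gamma2}.
We combine it with the data processing argument behind the Kaimanovich-Vershik inequality for the entropy of sums \cite{kv,madiman}.
Our recursion runs over noise levels and treats all receivers at once, whereas that of \cite{rs14,rs17} runs over receivers.

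\smallskip
\noindent\underline{\bf Coding for compound channels with state:}
Nair, El Gamal and Chia \cite{nec} and Piantanida and Shamai \cite{ps} showed the benefit of letting different receivers decode different auxiliary codewords.
Lem.~\ref{lem:binning} is a sequential variant of their schemes.
Our contribution on the achievability side is the choice of the auxiliary variables.
It draws on modulo pre-coding \cite{esz}, on the use of lattice structure against several interferers \cite{pzek}, and on the picture of signal levels from \cite{adt}, which is applied to this channel in \cite{rs17}.

\section{Channel with $M$ Exponentially Spaced Fading Realizations}
\label{sec:outer}

Given $x_0,x_1,\ldots\in(0,1)$, put $\nu_0=1$ and $\nu_{k+1}=(1+(r^2-1)x_k)\nu_k$, and define
\begin{equation}
\Phi(P,r)=\inf_{x_0,x_1,\dots}\ \sum_{k\ge0}\frac12\log\left(1+\frac{P}{(1-x_k)\nu_k}\right).
\label{eq:Phi}
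\end{equation}

\begin{thm}{\bf Outer bound for $M$ fading values.}
\label{th:outer}
If the fading is $r$-spaced, then for every $P>0$
\begin{equation}
MC\le\Phi(P,r)+\sum_{j=2}^M\log\left(1+\frac{\sqrt{1+P}}{a_j}\right).
\label{eq:outer}
\end{equation}
\end{thm}

\begin{IEEEproof}
Fix a code.
We drop the superscript $N$ and write $\bar h=h/N$ and $\bar I=I/N$.
For $j\ge2$ and $\nu>0$ let
\[
f_j(\nu)=\bar h(a_jS)-\bar h(X+a_jS+\sqrt\nu Z\mid W),\qquad
\Sigma(\nu)=\sum_{j=2}^Mf_j(\nu)^+.
\]
Each $f_j$ is continuous and nonincreasing, and $f_j(\nu)\le\frac12\log(a_j^2/\nu)$.
In particular $\Sigma(\nu)=0$ for $\nu\ge a_M^2$.
We claim that for all $b,u>0$, with $V=X+\sqrt bZ$,
\begin{equation}
\Sigma(b+u)-\Sigma(b+r^2u)\le\frac12\log\left(1+\frac Pb\right)-\bar I(W;V).
\label{eq:key}
\end{equation}

Let $S_t$ be $S$ plus independent white Gaussian noise of variance $t\ge0$, and let $\Gamma(t)=\bar h(V,S_t\mid W)$.
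This function is nondecreasing, and $\Gamma(0)=\bar h(S)+\frac12\log2\pi eb$.
Note that $V+a_jS_t$ is the output of receiver $j$ at noise variance $b+a_j^2t$.
For $t\le t'$ write $S_{t'}=S_t+Z'$ with $Z'$ independent of $(W,V,S_t)$.
Data processing gives
\begin{align}
f_j(b+a_j^2t)-f_j(b+a_j^2t')&=\bar I(Z';V+a_jS_{t'}\mid W)\nonumber\\
&\le\bar I(Z';V,S_{t'}\mid W)=\Gamma(t')-\Gamma(t).
\label{eq:Gamma1}
\end{align}
A change of variables and subadditivity give
\begin{equation}
\Gamma(t)=\bar h(V,V+a_jS_t\mid W)-\log a_j\le\bar h(V\mid W)+\bar h(S)-f_j(b+a_j^2t).
\label{eq:Gamma2}
\end{equation}

Only the indices in $\mathcal J=\{j:f_j(b+u)>0\}$ contribute to the left side of \eqref{eq:key}.
If $\mathcal J$ is empty, \eqref{eq:key} is the usual Gaussian channel bound.
Otherwise, for $j\in\mathcal J$ put $t_j=u/a_j^2$ and let $t_j'$ be the largest $t\in[t_j,r^2t_j]$ with $f_j(b+a_j^2t)\ge0$.
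By continuity and \eqref{eq:Gamma1},
\[
f_j(b+u)^+-f_j(b+r^2u)^+=f_j(b+a_j^2t_j)-f_j(b+a_j^2t'_j)\le\Gamma(t_j')-\Gamma(t_j).
\]
Since the fading is $r$-spaced, the intervals $[t_j,r^2t_j]$ have disjoint interiors.
The sum over $\mathcal J$ is thus at most $\Gamma(t^*)-\Gamma(0)$, where $t^*=\max_{j\in\mathcal J}t'_j$.
Apply \eqref{eq:Gamma2} at $t^*$ with the maximizing index, for which $f_j(b+a_j^2t^*)\ge0$:
\[
\Gamma(t^*)-\Gamma(0)\le\bar h(V\mid W)-\tfrac12\log2\pi eb\le\tfrac12\log(1+P/b)-\bar I(W;V).
\]
This proves \eqref{eq:key}.

Now take a sequence $(x_k)$ for which the series in \eqref{eq:Phi} converges, so that $\nu_k\to\infty$.
Apply \eqref{eq:key} with $b=(1-x_k)\nu_k$ and $u=x_k\nu_k$.
The left side is $\Sigma(\nu_k)-\Sigma(\nu_{k+1})$.
For $k=0$ we have $b<1$ and hence $\bar I(W;V)\ge\bar I(W;Y_1)$; for $k\ge1$ we use $\bar I(W;V)\ge0$.
Summing over $k$ and taking the infimum yields
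\[
\bar I(W;Y_1)+\Sigma(1)\le\Phi(P,r).
\]
For $j\ge2$ the power of $Y_j$ is at most $(a_j+\sqrt{1+P})^2$, so
\[
\bar I(W;Y_j)=f_j(1)+\bar h(Y_j)-\bar h(a_jS)\le f_j(1)+\log\big(1+\sqrt{1+P}/a_j\big).
\]
Thus $\sum_j\bar I(W;Y_j)$ is at most the right side of \eqref{eq:outer}, and Fano's inequality completes the proof.
\end{IEEEproof}

\begin{thm}{\bf Approximate capacity in the strong fading regime.}
\label{th:strong}
Under \eqref{eq:strong}, for every $M\ge2$,
\begin{equation}
\frac1{2M}\log(1+P)\le C\le\frac1{2M}\log(1+P)+\frac{7\log2}{M}.
\end{equation}
That is, time-sharing is within $7/M$ bits of capacity.
\end{thm}

\begin{IEEEproof}
The lower bound is \eqref{eq:ts}.
For the upper bound take $r^2=1+P$ and $x_k=1/2$, so that $\nu_k=w^{-k}$ with $w=(1+P/2)^{-1}\le2/3$.
The term $k=0$ of \eqref{eq:Phi} is at most $\frac12\log(1+P)+\frac12\log2$.
The other terms sum to
\[
\sum_{k\ge1}\tfrac12\log\big(1+4(1-w)w^{k-1}\big)\le\tfrac12\log(5-4w)+2w\le\tfrac12\log\tfrac73+\tfrac43,
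\]
since the middle expression increases with $w$.
Hence $\Phi(P,r)\le\frac12\log(1+P)+2.104$.
The sum in \eqref{eq:outer} is at most
\begin{equation}
\sum_{i\ge0}\log(1+2^{-i/2})\le\sum_{i=0}^6\log(1+2^{-i/2})+\frac{2^{-7/2}}{1-2^{-1/2}}<2.440+0.302.
\label{eq:E}
\end{equation}
The total excess is below $4.846<7\log2$.
\end{IEEEproof}

This gap is smaller than those of \cite{rs14,rs17} for every $M\ge3$.
It amounts to multiplying $1+P$ by an absolute constant.

Taking $x_k=1/r$ in \eqref{eq:Phi}, and using $\log(1+y)\le y$ for $k\ge1$, also gives
\begin{equation}
\Phi(P,r)\le\frac12\log\left(1+\frac{rP}{r-1}\right)+\frac{r^2P}{2(r-1)(r^2-1)}.
\label{eq:larger}
\end{equation}
So for fixed $P$ the quantity $MC$ tends to $\frac12\log(1+P)$ as $r,a_2\to\infty$, uniformly in $M$.

\section{Channel with $M$ Geometric Fading Realizations}
\label{sec:geometric}

We now show that the terms $k\ge1$ in \eqref{eq:Phi} correspond to rates that can be achieved.
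Both of our inner bounds use the following lemma.
Each auxiliary variable takes values in a circle or in the integers, and $h$ denotes entropy with respect to the corresponding Lebesgue or counting measures.

\begin{lem}{\bf Sequential binning.}
\label{lem:binning}
Let $(U_1,\dots,U_n,X)$ be jointly distributed with $S\sim\mathcal N(0,1)$, with $\Ebb X^2<P$, and let $Y_j=X+a_jS+Z$ with $Z\sim\mathcal N(0,1)$ independent of all of them.
For each $j$ choose $\mathcal D_j\subseteq\{1,\dots,n\}$ and put
\begin{equation}
R_j=\sum_{i\in\mathcal D_j}h(U_i\mid S,U_1,\dots,U_{i-1})-h(U_{\mathcal D_j}\mid Y_j),
\label{eq:Rj}
\end{equation}
where these entropies and the $h(U_i)$ are assumed finite.
If finitely many such choices give vectors $(R_j^{(m)})_j$, then $C\ge\min_j\sum_mp_mR^{(m)}_j$ for every probability vector $(p_m)$.
\end{lem}

\begin{IEEEproof}
See App.~\ref{app:binning}.
\end{IEEEproof}

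Consider first a ratio of order $\sqrt P$.
For $\delta>0$ put $x=\delta(\sqrt{1+\delta^2}-\delta)\in(0,\frac12)$.
Direct substitution gives
\begin{equation}
\frac1{1-x}+\frac1{\delta^2+x}=\frac1x,\qquad
\frac12\log\frac{\delta^2+x}{x(1-x)}=\arsinh\delta.
\label{eq:x}
\end{equation}

\begin{thm}{\bf Inner bound for a ratio of order $\sqrt P$.}
\label{th:inner1}
For every $\delta>0$ there is a constant $c_\delta$ with the following property.
Fix $M\ge3$ and let the fading be geometric with ratio $r=\sqrt{1+P}/\delta$, where $a_2>0$ may depend on $P$.
Then
\[
\liminf_{P\to\infty}\left[MC-\tfrac12\log(1+P)\right]\ge\arsinh\delta-c_\delta\frac{\log M}M.
\]
\end{thm}

\begin{IEEEproof}
The encoder quantizes each $a_jS$ and correlates the quantization error with both the finest and the coarsest part of the input.
The first correlation helps receiver $j$.
The second helps receiver $j+1$, which sees the same error amplified by $r$.
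The full proof is in App.~\ref{app:inner1}.
\end{IEEEproof}

\begin{thm}{\bf Loss of time-sharing at high SNR.}
\label{th:sharp}
In the setting of Th.~\ref{th:inner1}, suppose also that $a_2^2/P\to\infty$.
Then every limit point of $C-\frac1{2M}\log(1+P)$ as $P\to\infty$ lies in
\[
\left[\frac{\arsinh\delta}M-c_\delta\frac{\log M}{M^2},\ \frac{\arsinh\delta}M\right].
\]
\end{thm}

\begin{IEEEproof}
The lower bound is Th.~\ref{th:inner1}.
In \eqref{eq:outer} the sum tends to zero, and the choice $x_0=x$ gives
\[
\Phi(P,r)\le\tfrac12\log\big(1+P/(1-x)\big)+\Phi(P/\nu_1,r).
\]
Here $P/\nu_1\to\delta^2/x$, so by \eqref{eq:larger} the last term is at most $\frac12\log(1+\delta^2/x)+o(1)$.
The upper bound follows from \eqref{eq:x}.
\end{IEEEproof}

For $\delta=1$ and $a_2=1+P$ the channel is in the strong fading regime.
At high SNR and for large $M$, time-sharing then loses about $\log_2(1+\sqrt2)/M\approx1.27/M$ bits.
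The gap in Th.~\ref{th:strong} is therefore optimal up to a constant factor.

We turn to smaller ratios, where several terms of \eqref{eq:Phi} grow with $P$.

\begin{thm}{\bf Inner bound for a polynomial ratio.}
\label{th:inner2}
For every integer $L\ge1$ there are constants $M_L$ and $c_L$ such that, if the fading is geometric with ratio $r$, $P\le r^{2L}$ and $M\ge M_L$, then
\[
C\ge\frac1{2M}\sum_{k\ge0}\log^+\frac P{r^{2k}}-\frac{c_L}M.
\]
\end{thm}

\begin{IEEEproof}
The input is split into levels a factor $r$ apart, and pre-coding is applied to the successive differences of these levels.
With $m$ levels, the difference of order $d$ serves $m-d$ consecutive receivers at once.
The full proof is in App.~\ref{app:inner2}.
\end{IEEEproof}

\begin{thm}{\bf Approximate capacity for geometric fading.}
\label{th:geometric}
In the setting of Th.~\ref{th:inner2}, suppose also that $r\ge\sqrt2$ and $a_2^2\ge1+P$.
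Then, for a constant $c'_L$ depending only on $L$,
\begin{equation}
\left|C-\frac1{2M}\sum_{k\ge0}\log^+\frac P{r^{2k}}\right|\le\frac{c'_L}M.
\end{equation}
\end{thm}

\begin{IEEEproof}
The lower bound is Th.~\ref{th:inner2}.
For the upper bound take $x_k=1/2$, so that $\nu_k=((1+r^2)/2)^k$.
For $k<L$, the $k$th term of \eqref{eq:Phi} is at most $\frac12\log^+(P/r^{2k})+\frac{k+2}2\log2$.
For $k\ge L$, it is at most $P/\nu_k\le2^L(2/3)^{k-L}$.
The sum in \eqref{eq:outer} is bounded by \eqref{eq:E}.
\end{IEEEproof}

In particular, let $r=P^{\alpha/2}$ with $\alpha>0$, $a_2^2\ge1+P$ and $M\ge M_{\lceil1/\alpha\rceil}$.
Then
\[
\lim_{P\to\infty}\frac C{\frac12\log P}=\frac1M\sum_{k\ge0}(1-k\alpha)^+.
\]
This equals $(2-\alpha)/M$ for $\frac12\le\alpha\le1$, and $(L+1)/(2M)$ for $\alpha=1/L$.
It equals $1/M$ exactly when $\alpha\ge1$, so the exponent of the ratio in \eqref{eq:strong} cannot be lowered.

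\section{Conclusion}
\label{sec:conclusion}

Under strong fading, the worst-case loss of time-sharing is of order $1/M$.
The outer bound that shows this also gives the leading high-SNR constant for geometric fading under the assumptions of Th.~\ref{th:sharp}, and the capacity to within $O(1/M)$ under those of Th.~\ref{th:geometric}.
We have not determined the exact high-SNR loss for fixed $M$, the leading constant when $a_2^2$ is comparable to $P$, or the pre-log of geometric fading when $M<M_L$.

\appendices

\section{Proof of Lem.~\ref{lem:binning}}
\label{app:binning}

Consider first a single choice of distribution.
Fix $\epsilon>0$ and put
\[
I_i=I(U_i;S,U_1,\dots,U_{i-1}),\qquad J_j=\sum_{i\in\mathcal D_j}h(U_i)-h(U_{\mathcal D_j}\mid Y_j).
\]
For every message and every $i$, independently draw a list of $\lceil e^{N(I_i+2\epsilon)}\rceil$ sequences, iid from the marginal of $U_i$.

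The encoder selects $U_1^N,\dots,U_n^N$ in turn from the lists of its message, by rejection sampling.
Let $\lambda$ be the density of the target law of $U_i^N$ given $(S^N,U_1^N,\dots,U^N_{i-1})$, relative to its marginal law.
Each candidate is accepted with probability $\min\{1,\lambda e^{-N(I_i+\epsilon)}\}$, and the first accepted one is kept.
Its density is proportional to $\min\{\lambda,e^{N(I_i+\epsilon)}\}$.
Under the target law, $\lambda\le e^{N(I_i+\epsilon)}$ with probability tending to one, by the law of large numbers.
By induction on $i$, some candidate is accepted with probability $1-o(1)$, and the joint law of $S^N$ and the selected sequences is within $o(1)$ of the iid target law in total variation.
The encoder then draws $X^N$ from its conditional law.
It sends zero if the selection fails or if $\|X^N\|^2>NP$, which has probability $o(1)$.

Receiver $j$ looks for the unique message whose lists contain a tuple $u^N_{\mathcal D_j}$ with
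\[
p(u^N_{\mathcal D_j}\mid Y_j^N)\ge e^{N(J_j-\epsilon)}\prod_{i\in\mathcal D_j}p(u_i^N).
\]
The selected tuple passes with probability $1-o(1)$.
A tuple of another message has independent components and is independent of $Y_j^N$, so by Markov's inequality it passes with probability at most $e^{-N(J_j-\epsilon)}$.
By the union bound, decoding is reliable at every rate below
\[
J_j-\sum_{i\in\mathcal D_j}I_i-(2n+1)\epsilon=R_j-(2n+1)\epsilon.
\]
Fixing the lists and the randomness of the encoder gives a deterministic code.

For several choices, split the block into slots of relative lengths $p_m$, each with its own lists.
The receiver tests the product of the density ratios of all slots.
Each exponent above is then replaced by its average under $(p_m)$. \hfill$\blacksquare$

\section{Proof of Th.~\ref{th:inner1}}
\label{app:inner1}

Here $o(1)$ refers to $P\to\infty$ with $M$ and $\delta$ fixed, and the constants in $O(\cdot)$ depend only on $\delta$.

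\medskip\noindent\emph{Parameters.}
With $x$ as in \eqref{eq:x}, put $\tau=1/(1-x)$, $\beta=1/(\delta^2+x)$ and $\kappa=\tau/(M+1)$, so that $\tau+\beta=1/x$.
For $1\le j\le M$ let
\[
v_j=x+\frac1{j\kappa},\qquad
\mu_j=\frac1{j\kappa+\beta}-x=\frac{x\kappa(M+1-j)}{j\kappa+\beta}.
\]
Both sequences decrease, $v_M>1$, and $0<\mu_M<\mu_1<\delta^2$.
For $j\ge2$ let
\[
s_j=\sqrt{\frac j{(j-1)\kappa}},\qquad\eta_j=s_j\sqrt{\frac1{\mu_j}-\frac1{\mu_{j-1}}}.
\]

\medskip\noindent\emph{A Gaussian vector.}
We construct a centered Gaussian vector $(\xi,B,E_2,\dots,E_M)$, independent of $S$ and with a law not depending on $P$, such that
\[
\tilde\xi_j=\xi-\Ebb[\xi\mid E_2,\dots,E_j],\qquad
\tilde B_j=B-\Ebb[B\mid\xi,E_2,\dots,E_j]
\]
have variances $\mu_j$ and $v_j$.
Start with independent $\xi$ and $B$ of variances $\mu_1$ and $v_1$.
For $j\ge2$, let $E'_j$ be a multiple of $\tilde B_{j-1}$ plus fresh Gaussian noise, with
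\[
\Var E'_j=s_j^2,\qquad\Ebb[E'_j\tilde B_{j-1}]=-\frac1{(j-1)\kappa}.
\]
This is possible because the resulting conditional variance of $\tilde B_{j-1}$ given $E'_j$ is $v_{j-1}-\frac1{j(j-1)\kappa}=v_j>0$.
Set $E_j=E'_j-\eta_j\tilde\xi_{j-1}$.

The variable $E'_j$ is independent of $(\xi,E_2,\dots,E_{j-1})$.
Hence $E_j$ is independent of $E_2,\dots,E_{j-1}$, $\Var\tilde B_j=v_j$, and $\Var\tilde\xi_j=(1/\mu_{j-1}+\eta_j^2/s_j^2)^{-1}=\mu_j$, as required.
Moreover
\begin{equation}
\Var E_j=\frac{s_j^2\mu_{j-1}}{\mu_j},\qquad
\Var(E'_j+\tilde B_{j-1})=x+\frac1\kappa=\Var B.
\label{eq:vars}
\end{equation}
Put $g_1=0$ and, for $j\ge2$,
\begin{equation}
g_j=h(E_j)-h(E_j+\tilde\xi_{j-1})=-\frac12\log\left(1-\frac{(2\eta_j-1)\mu_j}{s_j^2}\right).
\label{eq:g}
\end{equation}
Let $\mathbf F_j=(E_2,\dots,E_{j-2},E_{j-1}+\xi)$ for $j\ge3$, and let $\mathbf F_2$ be empty.
The difference $(E'_j+\tilde B_{j-1})-(E_j+B)$ is linear in $\xi,E_2,\dots,E_{j-1}$.
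It therefore equals $\gamma_j\xi$ plus a linear function of $\mathbf F_j$, for some number $\gamma_j$ not depending on $P$.
By the chain rule, \eqref{eq:vars} and \eqref{eq:g},
\begin{equation}
h(\mathbf F_j,\ E_j+B+\gamma_j\xi)\le\sum_{l=2}^{j-1}h(E_l)-g_{j-1}+h(B).
\label{eq:errors}
\end{equation}

\medskip\noindent\emph{Input and auxiliary variables.}
Write $\mathbf E=(E_2,\dots,E_M)$.
Since $v_M>1$, we can write $B=B_0+Z$, where the channel noise $Z\sim\mathcal N(0,1)$ is independent of $(B_0,\xi,\mathbf E,S)$.
Take $X=r\xi+B_0$, so that $Y_j=r\xi+B+a_jS$.
Then $\Ebb X^2=r^2\mu_1+v_1-1<P$ for large $P$, because $\mu_1<\delta^2$.

Let $\Delta=\log r$ and $\hat a_j=(1+\gamma_j/r)a_j$, and define
\[
Q_1=r\xi,\qquad Q_j=r\xi+\hat a_jS-E_j\quad(2\le j\le M),\qquad U_j=Q_j\bmod\Delta.
\]
We use $M$ slots.
In slot $m$ there is one more auxiliary variable, $U_{M+1}=\lfloor Q_m/\Delta\rfloor$.
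We take $\mathcal D_j=\{1,\dots,j\}$ for $j\ne m$ and $\mathcal D_m=\{1,\dots,m,M+1\}$.
The pair $(U_m,U_{M+1})$ is a measure-preserving encoding of $Q_m$.
The entropies in Lem.~\ref{lem:binning} are finite, since $(S,Q_1,\dots,Q_M,Y_j)$ is a nondegenerate Gaussian vector.

\medskip\noindent\emph{Encoding terms.}
Given $(S,\mathbf E)$, the variable $Q_1$ is Gaussian with variance $r^2\mu_M$, and $r/\Delta\to\infty$.
Hence $h(U_1\mid S,\mathbf E)=\log\Delta-o(1)$.
It follows that $h(U_1\mid S)=\log\Delta-o(1)$ and $I(U_1;\mathbf E)=o(1)$.
The $E_j$ are independent and $\Delta\to\infty$, so for $2\le j\le M$
\begin{align*}
h(U_j\mid S,U_1,\dots,U_{j-1})&\ge h(E_j\bmod\Delta\mid U_1,E_2,\dots,E_{j-1})\\
&\ge h(E_j\bmod\Delta)-I(U_1;\mathbf E)=h(E_j)-o(1).
\end{align*}
Since $(S,\mathbf E,U_m)$ determines $U_1,\dots,U_M$,
\[
h(U_{M+1}\mid S,U_1,\dots,U_M)\ge h(Q_m\mid S,\mathbf E)-h(U_m\mid S,\mathbf E)\ge K,
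\]
where $K=\frac12\log(2\pi er^2\mu_M)-\log\Delta$.

\medskip\noindent\emph{Decoding terms.}
Reduction modulo $\Delta$ does not increase entropy.
As $Y_1-Q_1=B$, we get $h(U_{\mathcal D_1}\mid Y_1)\le h(B)$ in every slot.
For $j\ge2$,
\begin{align*}
(\hat a_l/a_j)Y_j-(Q_l-Q_1)&=E_l+(1+\gamma_l/r)r^{l-j}(r\xi+B),\qquad 2\le l<j,\\
(\hat a_j/a_j)Y_j-Q_j&=E_j+(1+\gamma_j/r)B+\gamma_j\xi.
\end{align*}
The right sides form a Gaussian vector whose covariance converges to that of the vector in \eqref{eq:errors}.
Replace $U_l$ by $U_l-U_1$ for $2\le l<j$, which preserves the measure, and bound the entropy of $U_1$ by $\log\Delta$.
If $j=m$, also replace $(U_m,U_{M+1})$ by $Q_m$.
In every slot this gives
\[
h(U_{\mathcal D_j}\mid Y_j)\le\log\Delta+\sum_{l=2}^{j-1}h(E_l)-g_{j-1}+h(B)+o(1).
\]

\medskip\noindent\emph{The rate.}
Substituting in \eqref{eq:Rj}, we obtain $R^{(m)}_j\ge\rho_j+K\,\mathbf 1\{j=m\}-o(1)$, where
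\[
\rho_1=\log\Delta-h(B),\qquad\rho_j=h(E_j)-h(B)+g_{j-1}\quad(j\ge2).
\]
Let $R=(K+\sum_j\rho_j)/M$ and $p_m=(R-\rho_m)/K$.
Since $K\to\infty$ and $\rho_j=o(K)$, this is a probability vector for large $P$, and Lem.~\ref{lem:binning} gives $C\ge R-o(1)$.
By \eqref{eq:vars} and $\prod_{j=2}^Ms_j^2=M\kappa^{1-M}$,
\begin{equation}
MR=\frac12\log\frac{r^2\mu_1M\kappa}{(1+x\kappa)^M}+\sum_{j=2}^{M-1}g_j
\ge\frac12\log(r^2\delta^2\tau)-\frac{x\tau}2+\sum_{j=2}^{M-1}g_j-O(1/M).
\label{eq:MR}
\end{equation}
From the definitions,
\[
\frac{\eta_j\mu_j}{s_j^2}=\frac\kappa{j\kappa+\beta}\sqrt{\Big(1-\frac1j\Big)\Big(1-\frac1{M+2-j}\Big)},\qquad
\frac{\mu_j}{s_j^2}\le\frac\kappa{j\kappa+\beta}-x\kappa.
\]
Using $-\log(1-y)\ge y$ in \eqref{eq:g}, we get
\[
g_j\ge\frac\kappa2\left(\frac1{j\kappa+\beta}+x\right)-\frac\kappa\beta\left(\frac1j+\frac1{M+2-j}\right).
\]
Comparison with the integral over $[0,\tau]$ yields
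\[
\sum_{j=2}^{M-1}g_j\ge\frac12\log\frac{\tau+\beta}\beta+\frac{x\tau}2-O\left(\frac{\log M}M\right).
\]
Finally $r^2\delta^2=1+P$, and $\frac12\log(\tau(\tau+\beta)/\beta)=\arsinh\delta$ by \eqref{eq:x}.
Inserting these in \eqref{eq:MR} proves the theorem. \hfill$\blacksquare$

\section{Proof of Th.~\ref{th:inner2}}
\label{app:inner2}

Here the constants in $O(\cdot)$ depend only on $L$, and $T_\ell=\ell(\ell+1)/2$.
We first build a schedule that serves all receivers equally often.

\begin{lem}{\bf A balanced schedule.}
\label{lem:schedule}
Let $1\le m\le L$ and let $M$ be large enough in terms of $L$.
There are random blocks $\mathcal B_1,\dots,\mathcal B_m$ of consecutive integers in $\{1,\dots,M\}$, with $|\mathcal B_\ell|=\ell$ and $\min\mathcal B_{\ell+1}\ge\min\mathcal B_\ell+L$, whose union contains each $j\in\{1,\dots,M\}$ with probability $T_m/M$.
\end{lem}

\begin{IEEEproof}
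Put $p=M/T_m$ and let $q\in\{\lfloor p\rfloor,\lceil p\rceil\}$ be random with mean $p$.
Tile $\{1,\dots,M\}$ from left to right with $M-q(T_m-1)$ singletons, then $q$ blocks of size $2$, and so on up to $q$ blocks of size $m$.
This is possible for large $M$, and the expected number of blocks of each size is $p$.
Hence
\[
\pi_\ell(i)=p^{-1}\Pr[\text{a block of size $\ell$ starts at $i$}]
\]
is a probability distribution.
Draw one uniform $u\in(0,1)$, and let each $\mathcal B_\ell$ start at the $u$-quantile of $\pi_\ell$.

In either tiling, the blocks of size $\ell$ fill an interval with endpoints $pT_{\ell-1}+O(1)$ and $pT_\ell+O(1)$.
The quantile is thus $p(T_{\ell-1}+u\ell)+O(1)$.
Consecutive starting points differ by at least $p-O(1)\ge L$, so the blocks are disjoint.
Each $j$ lies in exactly one block of a tiling, so $\sum_\ell\Pr[j\in\mathcal B_\ell]=1/p$.
\end{IEEEproof}

\medskip\noindent\emph{Levels.}
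Let $\rho=\sqrt P/L$.
If $\rho<1$, the sum in the theorem is $O(1)$ and there is nothing to prove.
Otherwise choose $1\le n\le L$ with $w=\rho/r^{n-1}\in[1,r]$, and denote the numbers
\[
1\le w\le r\le wr\le\dots\le r^{n-1}\le wr^{n-1}
\]
by $\Lambda_0,\dots,\Lambda_{2n-1}$.
Given targets $t_1,\dots,t_{2n-1}\in\mathbb R/\mathbb Z$, start from $X=0$.
For $i=2n-1,\dots,1$ in turn, move $X$ by at most $\Lambda_i/2$ so that $X/\Lambda_i=t_i$ modulo $1$.
The final value satisfies
\begin{equation}
|X|<\sqrt P,\qquad X/\Lambda_i=t_i+O(\Lambda_{i-1}/\Lambda_i)\pmod1.
\label{eq:targets}
\end{equation}
Split the levels $i\ge1$ into an odd and an even family.
Each has the form $\{\Delta r^k:0\le k<m\}$, with a common value $\omega\le\Delta$ of $\Lambda_i/\Lambda_{i-1}$.
The parameters $(\Delta,m,\omega)$ are $(w,n,w)$ and $(r,n-1,r/w)$, and the second family is absent if $n=1$.
We carry out the following construction independently for each family.

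\medskip\noindent\emph{Encoding.}
Fix a realization of the blocks in Lem.~\ref{lem:schedule}.
For $0\le d<m$ let $i_d=\min\mathcal B_{m-d}$ and
\[
\theta_d=\frac{(1-1/r)^da_{i_d}}\Delta,\qquad
\psi_d=\frac{(1-1/r)^dX}\Delta=\sum_{k=0}^d(-1)^k\binom dk\frac X{\Delta r^k}.
\]
Let $U_0,\dots,U_{m-1}$ be uniform on $\mathbb R/\mathbb Z$, independent of each other and of $S$.
The integer matrix with entries $(-1)^k\binom dk$ is triangular with diagonal $\pm1$, and so is invertible modulo $1$.
The encoder can therefore choose the targets of this family in \eqref{eq:targets} so that
\[
\psi_d=U_d-\theta_dS+O(1/\omega)\pmod1,\qquad 0\le d<m.
\]

\medskip\noindent\emph{Decoding.}
Consider a receiver $j=i_d+k$ with $0\le k<m-d$.
Then $a_j=r^ka_{i_d}$: this is trivial for $k=0$, and for $k\ge1$ the block is not $\mathcal B_1$, so $i_d\ge2$.
Expanding $r^{-k}=(1-(1-1/r))^k$ gives
\begin{align*}
\frac{(1-1/r)^d}{\Delta r^k}Y_j&=\sum_{l=0}^k(-1)^l\binom kl\psi_{d+l}+\theta_dS+O(|Z|/\omega)\\
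&=U^*-\theta S+O\big((1+|Z|)/\omega\big)\pmod1,
\end{align*}
where
\[
U^*=\sum_{l=0}^k(-1)^l\binom klU_{d+l},\qquad\theta=\sum_{l=1}^k(-1)^l\binom kl\theta_{d+l}.
\]
If $k=0$ then $\theta=0$.
If $k\ge1$, the separation of the blocks gives $|\theta|/a_j=O(r^{-L}/\Delta)$.
Since $|X|\le r^L$, we then have $\theta Y_j/a_j=\theta S+O((1+|Z|)/\omega)$, so the receiver can cancel $\theta S$.
In both cases a function of $Y_j$ equals $U^*$ modulo $1$ up to an error with mean square $O(\omega^{-2})$.
Thus
\[
h(U^*\mid Y_j)\le-\log\omega+O(1).
\]

\medskip\noindent\emph{The rate.}
Apply Lem.~\ref{lem:binning} to the vector $\mathbf U$ of the auxiliary variables of both families, all decoded by every receiver.
Then $R_j=I(\mathbf U;Y_j)\in[0,\frac12\log(1+P)]$.
The variables $U^*$ of the two families are independent and uniform.
Hence $R_j$ is at least the sum of $\log\omega-O(1)$ over the families whose blocks contain $j$.
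Time-sharing over the realizations of the blocks gives
\[
MC\ge T_n\log w+T_{n-1}\log\frac rw-O(1)=\sum_{k=0}^{n-1}\log\frac\rho{r^k}-O(1)=\frac12\sum_{k\ge0}\log^+\frac P{r^{2k}}-O(1),
\]
which is the claimed bound. \hfill$\blacksquare$

\end{document}
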